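\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\rem}{\medskip\noindent Remark. }
\newcommand{\pf}{\noindent{\it Proof.} }
\newcommand{\rf}{\par\noindent\hangindent2.3em\hangafter1 }
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\centerline{\bf Uniform Limit Laws for Spectral Density Estimates}
\centerline{\bf without Fourth Moments}
\medskip
\centerline{Claude. Autonomous unpublished manuscript}

\begin{abstract}
We determine the uniform behaviour of lag-window spectral density estimates for nonlinear stationary processes with finite variance and infinite fourth moment. With only $p>2$ moments, the error splits into a Gaussian field and an independent contribution from the first few lags. For regularly varying processes such as GARCH, the second part has a stable limit. The maximum deviation then passes from the Gumbel law to the supremum of a stable process at an explicit bandwidth. We find its limit law on both sides of this transition and at the transition, the exact uniform rate, and a simultaneous confidence band that is valid throughout.
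\end{abstract}

\section{Introduction}

Let $\epsilon_t$, $t\in\mathbb Z$, be iid, put ${\cal F}_t=\sigma(\epsilon_s,\,s\le t)$, and let
\[
Z_t={\cal R}(\ldots,\epsilon_{t-1},\epsilon_t)
\]
be a centred process in $\R^n$, with $n$ fixed. Its autocovariances are $\Gamma(u)=\E Z_0Z_u'$ and its spectral density is $f(\lambda)=(2\pi)^{-1}\sum_u e^{-iu\lambda}\Gamma(u)$. The lag-window estimate with kernel $K$ and integer bandwidth $B=B_T$ is
\[
\hat f_T(\lambda)=\frac1{2\pi}\sum_{|u|\le B}K(u/B)e^{-iu\lambda}\hat\Gamma(u),
\]
where $\hat\Gamma(u)=T^{-1}\sum_{t=1}^{T-u}Z_tZ_{t+u}'$ and $\hat\Gamma(-u)=\hat\Gamma(u)'$ for $u\ge0$. Following Wu (2005), dependence is measured by $\delta_{t,p}=\|Z_t-Z_{t,\{0\}}\|_p$, where $Z_{t,\{0\}}$ is $Z_t$ with $\epsilon_0$ replaced by an independent copy.

The uniform limit theory of $\hat f_T$ rests on fourth moments. Woodroofe and Van Ness (1967) found the Gumbel limit of the maximum deviation for linear processes, and Liu and Wu (2010) reached nonlinear processes with $p>4$ moments. Wu and Zaffaroni (2015), our starting point, took up vector processes and moment bounds of order $(B\log B/T)^{1/2}$, again with $p>4$. The Gaussian approximation of Kreiss, Leucht and Paparoditis (2024) covers all Fourier frequencies and polynomially decaying $\delta_{t,p}$, but needs $p>16$.

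Yet two moments suffice to define $f$, and fitted models of financial returns often have a tail index between 2 and 4. In that range a fixed number of sample autocovariances have stable limits (Davis and Resnick (1986), Davis and Mikosch (1998), Mikosch and St\u{a}ric\u{a} (2000)), while the maximum of the periodogram still has a Gumbel limit (Lin and Liu (2009)). We know of no corresponding theorem for the maximum deviation of a lag-window estimate, which lies between the two. Wu and Zaffaroni (2015) touch on the question in an unproved remark, according to which half as many moments suffice when the components are independent.

We show that, for any $p>2$, the error $\hat f_T-\E\hat f_T$ behaves uniformly in frequency like a sum of two independent parts (Theorem \ref{split}). One is a Gaussian field that depends on the process only through $f$. The other comes from the first $2\log^2T$ lags and carries the whole effect of heavy tails. For regularly varying processes it converges to a stable random function (Theorem \ref{stable}). The competition between the two parts gives the limit law of the maximum deviation (Theorems \ref{uni} and \ref{max}), and a confidence band that needs no knowledge of the tail index (Theorem \ref{band}).

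We write $|\cdot|$ for the Euclidean norm of a vector or matrix, $\|Y\|_p=(\E|Y|^p)^{1/p}$ and $|X|_\infty=\max_{0\le\lambda\le\pi}|X(\lambda)|$. Constants $c,C>0$ do not depend on $T$. Set
\[
L=\log T,\qquad m=\lceil L^2\rceil,\qquad \tilde Z_t=\E(Z_t\mid\epsilon_{t-m},\ldots,\epsilon_t).
\]
The $\tilde Z_t$ are centred and $m$-dependent, and $\|Z_t-\tilde Z_t\|_p\le\sum_{j>m}\delta_{j,p}$. A sequence is called {\em negligible} if it is $O(L^{-a})$ for every $a>0$.

\section{Univariate case}

We state the assumptions for general $n$, since Section 3 uses them too.

\medskip\noindent{\em Assumption 1. $K$ is even, Lipschitz on $[-1,1]$ and zero outside, with $K(0)=1$. Put $\kappa=\int K^2$.}

\medskip\noindent{\em Assumption 2. With $R=\min(B,T/B)$, the sequence $1/R$ is negligible.}

\medskip\noindent{\em Assumption 3. For some $p>2$ and $\rho\in(0,1)$, $\|Z_0\|_p<\infty$ and $\delta_{t,p}=O(\rho^t)$. For every $\lambda$, $f(\lambda)$ is positive definite.}

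\medskip\noindent{\em Assumption 4. (a) $\bar F(x)=\PP(|Z_0|>x)$ is regularly varying with index $-\alpha$, where $2<\alpha<4$. For each $h$, the law of $x^{-1}(Z_0,\ldots,Z_h)$ given $|Z_0|>x$ converges as $x\to\infty$ to that of $Y(\Theta_0,\ldots,\Theta_h)$. Here $|\Theta_0|=1$, $Y$ is independent of $(\Theta_t)_{t\ge0}$, and $\PP(Y>y)=y^{-\alpha}$ for $y\ge1$.

(b) For some $\eta>0$, $\rho\in(0,1)$ and all $x\ge1$, $t\ge0$,}
\begin{equation}\label{ac}
\E\{(|Z_0|\wedge x)^2(|Z_t|\wedge x)^2\}\le C(\rho^t+x^{-\eta})\,x^4\bar F(x).
\end{equation}

Assumption 2 allows $B\asymp T^b$ for every $0<b<1$. Assumption 3 implies $|\Gamma(u)|\le C\rho^{|u|}$, so $f^{1/2}$ is Lipschitz. It also gives $\|Z_t-\tilde Z_t\|_p\le C\rho^m$, which is smaller than any power of $T$. Assumption 4(a) is the usual regular variation of a time series (Basrak and Segers (2009)), and (b) limits the length of clusters of large values.

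Choose $a_T$ with $T\bar F(a_T)\to1$, so that $a_T=T^{1/\alpha+o(1)}$, and put
\[
\lambda_l^*=\frac{\pi l}B,\quad w=\sqrt{2\log B},\quad z_B=w-\frac{\log(\pi\log B)}{2w},\quad \theta_T=\frac{w\,a_T^2}{\sqrt{TB}} .
\]
For $n=1$ the normalized maximum deviation is
\[
Y_T=w(M_T-z_B),\qquad M_T=\max_{0\le l\le B}\sqrt{\frac TB}\,\frac{|\hat f_T(\lambda_l^*)-\E\hat f_T(\lambda_l^*)|}{\sqrt\kappa\,f(\lambda_l^*)} .
\]
Let $G$ have distribution function $\exp(-e^{-x})$. The classical Gumbel law is the statement $Y_T\Rightarrow G$.

\begin{theorem}\label{uni}
Let $n=1$ and let Assumptions 1--4 hold. There is a continuous $\alpha/2$-stable random function $s$ on $[0,\pi]$, independent of $G$ and with $|s|_\infty>0$ almost surely, such that:

(i) if $\theta_T\to\theta\in[0,\infty)$, then
\[
Y_T\Rightarrow G+\log\Big\{\frac1\pi\int_0^\pi\cosh(\theta s(\lambda))\,d\lambda\Big\};
\]

(ii) if $\theta_T\to\infty$, then $Y_T/\theta_T\Rightarrow|s|_\infty$;

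(iii) in all cases, $\E|\hat f_T-\E\hat f_T|_\infty\asymp(B\log B/T)^{1/2}+a_T^2/T$.

\noindent In particular, $Y_T\Rightarrow G$ if and only if $a_T^4\log B/(TB)\to0$.
\end{theorem}

\pf Parts (i)--(iii) are the scalar case of Theorems \ref{stable} and \ref{max}. If $\theta_T\not\to0$, pass to a subsequence on which $\theta_T\to\theta\in(0,\infty]$. For finite $\theta$ the limit is $G$ plus a strictly positive variable. For $\theta=\infty$, $Y_T\to\infty$ in probability. QED

\rem The usual Gumbel band therefore undercovers in the critical case, and its coverage tends to zero when $\theta_T\to\infty$.

\rem Condition (\ref{ac}) holds if there is a stationary adapted process $\Lambda_t\ge|Z_t|^2$ with
\[
\E(\Lambda_t\mid{\cal F}_0)\le C(1+\rho^t\Lambda_0),\qquad \PP(\Lambda_0>x^2)\le C\bar F(x).
\]
Indeed, the left side of (\ref{ac}) is then at most $C+C\rho^t\E\{(\Lambda_0\wedge x^2)\Lambda_0\}$, and the last expectation is $O(x^4\bar F(x))$ by Karamata's theorem.

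\rem Consider the GARCH(1,1) model $Z_t=h_t^{1/2}\epsilon_t$, $h_t=\omega_0+\omega_1Z_{t-1}^2+\omega_2h_{t-1}$, with standard normal $\epsilon_t$, positive parameters and
\[
\omega_1+\omega_2<1<(\omega_1+\omega_2)^2+2\omega_1^2 .
\]
Assumption 4(a) holds with $\bar F(x)\sim cx^{-\alpha}$, where $\alpha\in(2,4)$ solves $\E(\omega_1\epsilon_0^2+\omega_2)^{\alpha/2}=1$; see Mikosch and St\u{a}ric\u{a} (2000) and Basrak, Davis and Mikosch (2002). The previous remark applies with $\Lambda_t=h_t(1+\epsilon_t^2)$. Replacing $\epsilon_0$ changes $h_t$ by the change in $h_1$ times $\prod_{j=1}^{t-1}(\omega_1\epsilon_j^2+\omega_2)$, which gives Assumption 3 for $2<p<\alpha$. Hence the Gumbel law holds exactly when $B/\log B\gg T^{4/\alpha-1}$. With $B\asymp T^{1/5}$ it fails for all $\alpha\le10/3$, and with $B\asymp T^{1/3}$ for all $\alpha\le3$.

\section{Multivariate case}

Let $X_T=(T/B)^{1/2}(\hat f_T-\E\hat f_T)$. The part of $X_T$ that comes from short lags is
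\[
N_T(\lambda)=\frac{(T/B)^{1/2}}{2\pi}\sum_{|u|\le2m}K(u/B)e^{-iu\lambda}\{\hat\Gamma(u)-\E\hat\Gamma(u)\}.
\]
Let $\Omega_1,\Omega_2,\ldots$ be independent $n\times n$ matrices of iid standard normal entries, independent of the data, and define the Gaussian field
\[
W_T(\lambda)=f^{1/2}(\lambda)\Big\{B^{-1/2}\sum_{u=1}^BK(u/B)\big(e^{-iu\lambda}\Omega_u+e^{iu\lambda}\Omega_u'\big)\Big\}f^{1/2}(\lambda).
\]
A {\em band functional} is a map
\[
\Phi(X)=\sup_\nu\{\tr(A_\nu X(\lambda_\nu))-c_\nu\}.
\]
The index set is arbitrary, $\lambda_\nu\in[0,\pi]$, the $A_\nu$ are Hermitian with $|A_\nu|\le1$, and the real numbers $c_\nu$ are bounded below. Up to a constant factor, this class contains the supremum over all frequencies, with bounded weights, of the modulus of an entry or of any matrix norm. Write $d_W(Y,Y')=\sup|\E g(Y)-\E g(Y')|$, the supremum being over 1-Lipschitz $g$.

The first theorem needs no assumption on the shape of the tails.

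\begin{theorem}\label{split}
Under Assumptions 1--3, both
\[
\sup_\Phi d_W\big(\Phi(X_T),\Phi(W_T+N_T)\big)\quad\mbox{and}\quad\sup_\Phi d_W\big(\Phi(X_T-N_T),\Phi(W_T)\big)
\]
are negligible, where $\Phi$ ranges over all band functionals.
\end{theorem}

\pf We may assume $p\le3$. Cover the set of pairs $(\lambda,A)$ by at most $T^C$ cells of diameter $T^{-4}$. Move each $(\lambda_\nu,A_\nu)$ to a fixed point of its cell, and keep for each occupied cell the infimum of its $c_\nu$. The sup norms and Lipschitz constants of $X_T$, $N_T$ and $W_T$ have expectation $O(T^2)$, so the variables being compared change by $O(T^{-2})$ in mean. We can thus identify $X$ with the vector $(\tr A_\nu X(\lambda_\nu))_{\nu\le d}$, where $d\le T^C$, and take $\Phi(x)=\max_\nu(x_\nu-c_\nu)$.

By Lemma \ref{swap}, $X_T-N_T$ may be replaced in both comparisons by a sum $\sum_{j\le k}U_j^*$ of iid vectors that are independent of the data. Conditionally on the data, $N_T$ only shifts the $c_\nu$. It remains to compare $\E g(\Phi(\sum_jU_j^*))$ with $\E g(\Phi(W_T))$, uniformly in $g$ and $(c_\nu)$.

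We use the smoothing of Chernozhukov, Chetverikov and Kato (2013). For $\varepsilon\in(0,1)$, mollify $g$ at scale $\varepsilon$ and replace the maximum by $(\varepsilon/L)\log\sum_\nu\exp\{L(x_\nu-c_\nu)/\varepsilon\}$. The resulting function is within $C\varepsilon$ of $g\circ\Phi$. The absolute values of its second partial derivatives sum to at most $C(L/\varepsilon)^2$, and so do those of its third. Its second-order Taylor remainder at an increment $y$ is therefore at most $C(L/\varepsilon)^2\max_\nu|y_\nu|^p$.

Now exchange the $U_j^*$, one at a time, for independent copies of $k^{-1/2}W_T$. The moment bound of Lemma \ref{swap} and the Gaussian maximal inequality give a total error of at most
\[
C\varepsilon+C(L/\varepsilon)^2(\Delta+L^9k^{1-p/2}),
\]
where $\Delta$ is the covariance discrepancy of Lemma \ref{covar}. Both $\Delta$ and $1/k$ are negligible. Take $\varepsilon=(\Delta+L^9k^{1-p/2})^{1/3}$. QED

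\rem That products at distinct times need only second moments is classical for linear processes (Anderson and Walker (1964)). The main point above is independence. The few large observations that drive $N_T$ also enter all the long lags, and $N_T$ may exceed the Gaussian part by a power of $T$.

\medskip
We next find the limit of $N_T$. Put $V_T=(\sum_{t=1}^T|Z_t|^4)^{1/2}$. Put $S_{T,u}=Ta_T^{-2}\{\hat\Gamma(u)-\E\hat\Gamma(u)\}$ for $0\le u\le2m$, and $S_{T,u}=0$ for $u>2m$. Given real matrices $\vartheta_0,\ldots,\vartheta_k$ and $\tau\in\R$, define
\[
\Xi_j=\sum_{t\ge j}\sum_{u=0}^k\Theta_t'\vartheta_u\Theta_{t+u},\qquad\Upsilon_j=\tau\sum_{t\ge j}|\Theta_t|^4,
\]
\begin{equation}\label{exponent}
{\cal E}(\vartheta,\tau)=\int_0^\infty\E\Big\{e^{i(y^2\Xi_0+y^4\Upsilon_0)}-e^{i(y^2\Xi_1+y^4\Upsilon_1)}-iy^2(\Xi_0-\Xi_1)\Big\}\frac{\alpha\,dy}{y^{\alpha+1}}.
\end{equation}
Lemma \ref{fidi} shows that the series and the integral converge absolutely.

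\begin{theorem}\label{stable}
Under Assumptions 3 and 4, $((S_{T,u})_{u\ge0},a_T^{-2}V_T)\Rightarrow((S_u)_{u\ge0},V)$ in $\ell^1\times\R$, where
\[
\E\exp\Big\{i\sum_{u=0}^k\tr(\vartheta_u'S_u)+i\tau V^2\Big\}=\exp{\cal E}(\vartheta,\tau).
\]
The sequence $(S_u)$ is $\alpha/2$-stable, and almost surely $\tr S_0\ne0$ and $V>0$. Put $S_{-u}=S_u'$ and $S(\lambda)=(2\pi)^{-1}\sum_ue^{-iu\lambda}S_u$. If Assumptions 1 and 2 also hold, then $(TB)^{1/2}a_T^{-2}N_T\Rightarrow S$ in the uniform norm, and
\begin{equation}\label{rate}
\E|\hat f_T-\E\hat f_T|_\infty\asymp(B\log B/T)^{1/2}+a_T^2/T .
\end{equation}
If the second term dominates, that is $\theta_T/\log B\to\infty$, then $Ta_T^{-2}(\hat f_T-\E\hat f_T)\Rightarrow S$ in the uniform norm.
\end{theorem}

\pf Lemma \ref{lags} gives
\begin{equation}\label{tail}
\sum_{u\ge k}\E|S_{T,u}|\le C(\rho_1^k+mT^{-c}),\qquad k\ge0,
\end{equation}
for some $\rho_1<1$. The sequence $a_T^{-2}V_T$ is tight, by truncation of $|Z_t|$ at a large multiple of $a_T$ and Karamata's theorem. Lemma \ref{fidi} identifies the finite-dimensional limits, and (\ref{tail}) upgrades them to convergence in $\ell^1$. The function ${\cal E}(\cdot,0)$ is positively homogeneous of degree $\alpha/2$, which gives stability.

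For $k=0$, $\vartheta_0=I$, $\tau=0$ we have $\Xi_0=1+\Xi_1$ and ${\rm Re}\,{\cal E}=-c\,\E(\Xi_0^{\alpha/2}-\Xi_1^{\alpha/2})<0$. So $\tr S_0$ has a density. The same argument with $\vartheta=0$, $\tau=1$ shows that $V^2$ has one. Since $K$ is bounded and $K(u/B)\to1$ for fixed $u$, the convergence of $N_T$ follows. By (\ref{tail}) and Fatou's lemma, $\E|N_T|_\infty\asymp a_T^2(TB)^{-1/2}$.

The sum in the definition of $W_T$ is a trigonometric polynomial of degree $B$. Its supremum is at most twice its maximum over $CB$ equally spaced points, so $\E|W_T|_\infty\le Cw$. Lemma \ref{gauss} gives the reverse bound. As $W_T$ and $N_T$ are independent and centred, Jensen's inequality yields $\E|W_T+N_T|_\infty\asymp w+\E|N_T|_\infty$. Theorem \ref{split} with $\Phi=|\cdot|_\infty$ now proves (\ref{rate}). It also gives $\E|X_T-N_T|_\infty=O(w)$, which proves the last claim. QED

\medskip
Fix a Hermitian matrix $A\ne0$. Suitable choices of $A$ make $\tr(Af)$ a spectrum, a co-spectrum or a quadrature spectrum. Put $\sigma(\lambda)^2=\tr(Af(\lambda)Af(\lambda))$ and
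\[
M(X)=\max_{0\le l\le B}\frac{|\tr(AX(\lambda_l^*))|}{\sqrt\kappa\,\sigma(\lambda_l^*)},\qquad Y_T=w\{M(X_T)-z_B\}.
\]
For $n=1$ this agrees with Section 2. The seminorm $M$ is a fixed multiple of a band functional.

\begin{theorem}\label{max}
Under Assumptions 1--4, statements (i) and (ii) of Theorem \ref{uni} hold with $s(\lambda)=\tr(AS(\lambda))/(\sqrt\kappa\,\sigma(\lambda))$ and $G$ independent of $S$.
\end{theorem}

\pf Since $w$ times a negligible sequence tends to zero, Theorem \ref{split} lets us replace $X_T$ by $W_T+N_T$. In the notation of Lemma \ref{gauss},
\[
M(W_T+N_T)=\max_l|\chi_l+\theta_Ts_T(\lambda_l^*)/w|,
\]
where $s_T$ is independent of $(\chi_l)$, and $s_T\Rightarrow s$ by Theorem \ref{stable}. By Skorokhod's representation we may assume $|s_T-s|_\infty\to0$ almost surely. We condition on these functions.

If $\theta_T\to\theta<\infty$, Lemma \ref{gauss} with $g_T=\theta_Ts_T$ gives (i). If $\theta_T\to\infty$, the triangle inequality and Lemma \ref{gauss} give $Y_T\le\theta_T|s_T|_\infty+O_P(1)$. For the converse, choose an interval $I$ and a sign such that $\pm s\ge|s|_\infty-\varepsilon$ on $I$. Then
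\[
Y_T\ge w\Big(\max_{\lambda_l^*\in I}(\pm\chi_l)-z_B\Big)+\theta_T(|s|_\infty-\varepsilon-o(1)),
\]
and the first term is $O_P(1)$ by Lemma \ref{gauss}. As $\varepsilon>0$ is arbitrary, (ii) follows. QED

\medskip
Without regular variation one still obtains conditions for the Gumbel law.

\begin{theorem}\label{gumbel}
Let Assumptions 1--3 hold with $2<p\le4$. Then $w\{M(X_T-N_T)-z_B\}\Rightarrow G$. Moreover $Y_T\Rightarrow G$ if either

(a) $T^{4/p-1}L^9/B\to0$, or

(b) the series $(Z_{it})_t$ and $(Z_{jt})_t$ are independent whenever $A_{ij}\ne0$.
\end{theorem}

\pf The first claim follows from Theorem \ref{split} and Lemma \ref{gauss}. For the second it suffices that $w\,\E M(N_T)\to0$. In case (a), replace $Z$ by $\tilde Z$ and split the sum at each lag $u\le2m$ into $3m+1$ sums of independent terms. By the inequality of von Bahr and Esseen (1965), each centred sum has $L^{p/2}$ norm $O(T^{2/p})$. Hence $\E M(N_T)\le Cm^2T^{2/p}(TB)^{-1/2}$. In case (b), each relevant entry of $\hat\Gamma(u)$ has variance at most $T^{-1}\sum_h|\Gamma_{ii}(h)\Gamma_{jj}(h)|$. Hence $\E M(N_T)\le CmB^{-1/2}$. QED

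\rem By Theorem \ref{uni}, applied to iid data with $\alpha$ slightly above $p$, the exponent $4/p-1$ cannot be lowered. Part (b) shows that halving the moments, as Wu and Zaffaroni (2015) suggest, is legitimate for co-spectra and quadrature spectra of independent series. Theorem \ref{uni} shows that for diagonal entries it needs a condition on the bandwidth.

\medskip
Finally we construct a band for $\tr(Af)$. The long lags are calibrated by the Gumbel law. The short lags are calibrated by self-normalized subsampling, as Romano and Wolf (1999) and McElroy and Politis (2002) do for a mean.

Let $T_0=\lfloor T^{1/2}\rfloor$ and $m_0=\lceil\log^2T_0\rceil$. Cut the sample into $\lfloor T/T_0\rfloor$ consecutive stretches of length $T_0$. Let $\hat\Gamma_j$ and $V_{(j)}$ be the versions of $\hat\Gamma$ and $V_T$ computed from the $j$th stretch. With $\hat\sigma=|\tr(A\hat f_TA\hat f_T)|^{1/2}$, put
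\[
\Psi_j=\frac{T_0}{2\pi V_{(j)}}\max_{0\le l\le B}\frac1{\hat\sigma(\lambda_l^*)}\Big|\sum_{|u|\le2m_0}e^{-iu\lambda_l^*}\tr\big(A\{\hat\Gamma_j(u)-\hat\Gamma(u)\}\big)\Big| ,
\]
with any convention when a denominator vanishes. Fix $\beta\in(0,1)$ and $\varepsilon>0$. Let $\hat q$ be the empirical $(1-\beta/2)$-quantile of the $\Psi_j$, let $x_\beta$ be the same quantile of $G$, and set
\[
r_T=(\kappa B/T)^{1/2}(z_B+x_\beta/w)+(\hat q+\varepsilon)V_T/T .
\]

\begin{theorem}\label{band}
Let Assumptions 1--4 hold and let $K=1$ near the origin. Then
\[
\liminf_{T\to\infty}\PP\Big(\big|\tr\big(A\{\hat f_T(\lambda_l^*)-f(\lambda_l^*)\}\big)\big|\le r_T\,\hat\sigma(\lambda_l^*)\mbox{ for }0\le l\le B\Big)\ge1-\beta,
\]
and $r_T=O_P\{(B\log B/T)^{1/2}+a_T^2/T\}$, which is the order in (\ref{rate}).
\end{theorem}

\pf Here $|\E\hat f_T-f|_\infty=O(1/T)$, so (\ref{rate}) gives $|\hat\sigma/\sigma-1|_\infty=o_P(L^{-2})$. By the first claim of Theorem \ref{gumbel}, with probability tending to $1-\beta/2$ the first term of $r_T$ covers the bias together with the contribution of $X_T-N_T$. By Theorem \ref{stable},
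\[
\frac{(TB)^{1/2}}{V_T}\max_l\frac{|\tr(AN_T(\lambda_l^*))|}{\hat\sigma(\lambda_l^*)}\Rightarrow\Psi:=\frac{|\tr(AS)/\sigma|_\infty}{V}.
\]

Define $\Psi_j^\circ$ like $\Psi_j$, with $\E\hat\Gamma_j$ for $\hat\Gamma$ and $\sigma$ for $\hat\sigma$. Theorem \ref{stable} at sample size $T_0$ gives $\Psi_j^\circ\Rightarrow\Psi$ and $a_{T_0}^2/V_{(j)}=O_P(1)$. By (\ref{tail}),
\[
\sum_{|u|\le2m_0}|\hat\Gamma(u)-\E\hat\Gamma_j(u)|=O_P(a_T^2/T+1/T_0)=o_P(a_{T_0}^2/T_0).
\]
Thus $\Psi_j-\Psi_j^\circ\to0$ in probability, uniformly in $j$. Replacing $Z$ by $\tilde Z$ changes $\Psi_j^\circ$ by $o_P(1)$ and makes the sequence stationary and 1-dependent. Chebyshev's inequality, applied to averages of bounded Lipschitz functions, shows that the empirical law of the $\Psi_j$ converges weakly in probability to the law of $\Psi$.

Let $q$ be the smallest $(1-\beta/2)$-quantile of $\Psi$. Then $\hat q=O_P(1)$ and $\PP(\hat q\ge q-\varepsilon/2)\to1$. So the second term of $r_T$ covers the contribution of $N_T$ with lower limiting probability at least $\PP(\Psi<q+\varepsilon/2)\ge1-\beta/2$. The union bound gives the coverage, and $V_T=O_P(a_T^2)$ gives the width. QED

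\rem The band may be conservative. The explicit limit laws concern the grid $\lambda_l^*$, as in Liu and Wu (2010), whereas Theorems \ref{split} and \ref{stable} hold over all frequencies. We have not treated polynomial decay of $\delta_{t,p}$ or the boundary indices $\alpha=2$ and $\alpha=4$.

\section{Appendix}

In Lemmas \ref{moment}--\ref{covar}, Assumptions 1--3 hold with $p\le3$. We fix pairs $(\lambda_\nu,A_\nu)$, $\nu\le d\le T^C$, and identify matrix functions with vectors in $\R^d$ as in the proof of Theorem \ref{split}. Write $|x|_d=\max_\nu|x_\nu|$. All bounds are uniform in the choice of the pairs.

For martingale differences $D_j$ in $\R^d$ and fixed $q\ge2$,
\begin{equation}\label{pin}
\Big\|\,\big|\sum\nolimits_jD_j\big|_d\Big\|_q^2\le CL\sum\nolimits_j\big\|\,|D_j|_d\big\|_q^2 .
\end{equation}
This is Theorem 4.1 of Pinelis (1994) in the space $\ell^r$ with $r=\max(2,\log d)$. Zhang and Wu (2021) use inequalities of this kind for covariance and spectral estimates.

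\begin{lemma}\label{moment}
Let ${\cal P}$ be a finite set of pairs $(s,t)$ with $t-s>m$, and let $Q_\nu(u)$ be uniformly bounded real matrices. Then
\[
\Big\|\max_{\nu\le d}\Big|\sum_{(s,t)\in{\cal P}}\tilde Z_t'Q_\nu(t-s)\tilde Z_s\Big|\,\Big\|_p\le CL^3(\#{\cal P})^{1/2}.
\]
\end{lemma}

\pf Let $n_t$ be the number of $s$ paired with $t$, and let $E_{t,\nu}=\sum_sQ_\nu(t-s)\tilde Z_s$ be the sum over them. Within a residue class modulo $m+1$ the $\tilde Z_s$ are independent. So (\ref{pin}) and the Cauchy--Schwarz inequality over the classes give $\|\max_\nu|E_{t,\nu}|\|_p^2\le CmLn_t$.

The vector $E_{t,\nu}$ is ${\cal F}_{t-m-1}$-measurable, and $\tilde Z_t$ is independent of ${\cal F}_{t-m-1}$. Hence, along each residue class of $t$, the vectors $(\tilde Z_t'E_{t,\nu})_\nu$ are martingale differences. By independence, $\|\max_\nu|\tilde Z_t'E_{t,\nu}|\|_p^2\le CmLn_t$. Apply (\ref{pin}) once more. QED

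\begin{lemma}\label{swap}
There are $k=k_T$, with $1/k$ negligible, and centred iid vectors $U_1^*,\ldots,U_k^*$, independent of the data, with the following properties. First, $\||U_j^*|_d\|_p\le CL^3k^{-1/2}$. Second, uniformly over functions $\phi$ that are 1-Lipschitz for $|\cdot|_d$, the differences
\[
\E\phi(X_T)-\E\phi\Big(\sum\nolimits_jU_j^*+N_T\Big),\qquad\E\phi(X_T-N_T)-\E\phi\Big(\sum\nolimits_jU_j^*\Big)
\]
are negligible.
\end{lemma}

\pf Call two random vectors {\em close} if their difference has negligible expected norm $|\cdot|_d$. Replacing $Z$ by $\tilde Z$ costs $O(T\rho^m)$. Thus $N_T$ is close to its analogue $\tilde N$, and $X_T-N_T$ is close to the vector $F$ with coordinates
\[
F_\nu=\frac1{2\pi\sqrt{TB}}\sum_{(s,t)\in{\cal P}}\tilde Z_t'Q_\nu(t-s)\tilde Z_s .
\]
Here ${\cal P}=\{(s,t):1\le s<t\le T,\ 2m<t-s\le B\}$ and
\[
Q_\nu(u)=K(u/B)\big(e^{-iu\lambda_\nu}A_\nu+e^{iu\lambda_\nu}\bar A_\nu\big).
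\]

{\it Blocks.} Put $\gamma=(p-2)/4\le1/4$, $\ell=\lceil BR^\gamma\rceil$ and $k=\lfloor T/(\ell+3m)\rfloor$. Then $k\ge cR^{3/4}$. Starting at time 1, take intervals $J_1,\ldots,J_k$ of length $\ell$, separated by gaps of length $3m$. Let ${\cal P}_j$ consist of the pairs in ${\cal P}$ with $s-m\in J_j$ and $t\in J_j$.

The part of $F$ indexed by ${\cal P}_j$ is $U({\bf e}_j)$, a fixed function of ${\bf e}_j=(\epsilon_t)_{t\in J_j}$. Since $\#{\cal P}_j\le TB/k$, Lemma \ref{moment} gives $\||U({\bf e}_j)|_d\|_p\le CL^3k^{-1/2}$. At most $CB(kB+\ell)\le CTBR^{-\gamma}$ pairs of ${\cal P}$ lie in no ${\cal P}_j$. By Lemma \ref{moment} again, $F$ is close to $\sum_jU({\bf e}_j)$. Let ${\bf e}_j^*$ be independent copies of the ${\bf e}_j$, and set $U_j^*=U({\bf e}_j^*)$. This proves all assertions except the one on $\E\phi(X_T)$.

{\it Small products.} The vector $\tilde N$ is $(TB)^{-1/2}$ times a combination, with bounded coefficients, of the centred sums over $t$ of $y_{t,u}=\tilde Z_{t-u}\tilde Z_t'$, $0\le u\le2m$. Define $N^>$ in the same way from $y_{t,u}{\bf 1}(|y_{t,u}|>B)$. For fixed $u$ the $y_{t,u}$ are $3m$-dependent, and
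\[
\E|y_{t,u}|^2{\bf 1}(|y_{t,u}|\le B)\le CB^{2-p/2}=CB^{1-2\gamma}.
\]
Hence $\E|\tilde N-N^>|_d\le Cm^{3/2}B^{-\gamma}$, and $N^>$ is close to $N_T$.

{\it Large products.} We use an explicit exchange in the spirit of the coupling of Berbee (1979). Let ${\cal O}$ denote the innovations outside $\bigcup_jJ_j$, and write $N^>=N^>({\cal O},{\bf e})$. The product $y_{t,u}$ is determined by the innovations in $[t-3m,t]$, and this window meets at most one $J_j$. Given ${\cal O}$, call ${\bf e}_j$ {\em large} if $|y_{t,u}|>B$ for some product whose window meets $J_j$. By Markov's inequality this has unconditional probability at most $Cm\ell B^{-p/2}\le CmR^{-\gamma}$.

Let $I_j=1$ if at least one of ${\bf e}_j,{\bf e}_j^*$ is large, and $I_j=0$ otherwise. Define
\[
({\bf e}_j^\dagger,{\bf e}_j^\ddagger)=\begin{cases}({\bf e}_j,{\bf e}_j^*)&\mbox{if }I_j=0,\\ ({\bf e}_j^*,{\bf e}_j)&\mbox{if }I_j=1.\end{cases}
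\]
Given ${\cal O}$, the indicator $I_j$ is a symmetric function of the pair $({\bf e}_j,{\bf e}_j^*)$. Therefore $({\cal O},{\bf e}^\dagger,{\bf e}^\ddagger)$ has the same law as $({\cal O},{\bf e}^*,{\bf e})$. Also
\[
N^>({\cal O},{\bf e}^\ddagger)=N^>({\cal O},{\bf e}),
\]
because a block with $I_j=1$ is unchanged, and a block with $I_j=0$ produces no large product in either version. On the other hand,
\[
\sum\nolimits_j\{U({\bf e}_j)-U({\bf e}_j^\dagger)\}=\sum\nolimits_jI_j\{U({\bf e}_j)-U({\bf e}_j^*)\}.
\]
Given ${\cal O}$, these summands are independent and symmetric. By (\ref{pin}) with $q=2$ and H\"older's inequality, the expected squared norm of the sum is at most
\[
CLk\,\big\||U({\bf e}_1)|_d\big\|_p^2\,\max_j\PP(I_j=1)^{1-2/p}\le CL^7(mR^{-\gamma})^{1-2/p},
\]
which is negligible.

Thus $X_T$ is close to $\sum_jU({\bf e}_j^\dagger)+N^>({\cal O},{\bf e}^\ddagger)$. This vector has the law of $\sum_jU_j^*+N^>({\cal O},{\bf e})$, which is close to $\sum_jU_j^*+N_T$. QED

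\medskip
Put $\kappa_B(\omega)=2B^{-1}\sum_{u=1}^BK^2(u/B)\cos(u\omega)$. Then $\kappa_B(0)=\kappa+O(1/B)$, and summation by parts gives
\begin{equation}\label{kernel}
|\kappa_B(\omega)|\le\frac{C}{B\,{\rm dist}(\omega,2\pi\mathbb Z)}.
\end{equation}
For Hermitian $A_1,A_2$, let $H_1=f^{1/2}(\lambda)A_1f^{1/2}(\lambda)$ and $H_2=f^{1/2}(\mu)A_2f^{1/2}(\mu)$. The definition of $W_T$ gives
\begin{equation}\label{gcov}
\cov\big(\tr A_1W_T(\lambda),\tr A_2W_T(\mu)\big)=\kappa_B(\lambda-\mu)\tr(H_1H_2)+\kappa_B(\lambda+\mu)\tr(\bar H_1H_2).
\end{equation}

\begin{lemma}\label{covar}
The largest entrywise difference $\Delta$ between the covariance matrices of $k^{1/2}U_1^*$ and $W_T$ is negligible.
\end{lemma}

\pf Let $\tilde\Gamma(h)=\E\tilde Z_0\tilde Z_h'$, which vanishes for $|h|>m$. For $(s,t),(s',t')\in{\cal P}_1$ and real matrices $Q_1,Q_2$,
\begin{equation}\label{wick}
\E\{\tilde Z_t'Q_1\tilde Z_s\cdot\tilde Z_{t'}'Q_2\tilde Z_{s'}\}=\tr\{Q_1'\tilde\Gamma(t'-t)Q_2\tilde\Gamma(s'-s)'\}.
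\end{equation}
Each of the two factors on the left is in $L^2$, by independence. To prove (\ref{wick}), suppose $t\ge t'$. If $t-t'>m$, then $\tilde Z_t$ is independent of the other three vectors, and both sides vanish. Otherwise $\max(s,s')<t'-m$, so $(\tilde Z_t,\tilde Z_{t'})$ is independent of $(\tilde Z_s,\tilde Z_{s'})$. In particular, no fourth cumulant appears.

Consider two coordinates $(\lambda,A_1)$ and $(\mu,A_2)$. Sum (\ref{wick}) in the variables $t$, $u=t-s$, $h=t'-t$ and $g=s'-s$, so that $t'-s'=u+h-g$. For fixed $|h|,|g|\le m$, all but $O(B^2+\ell m)$ points $(t,u)$ of $J_1\times\{1,\ldots,B\}$ occur. Replacing $K((u+h-g)/B)$ by $K(u/B)$ costs $O(m/B)$. Further, $1-k\ell/T$ and $\sum_h|\tilde\Gamma(h)-\Gamma(h)|$ are negligible. Finally,
\[
\sum_{h,g}\Gamma(h)e^{-i(u+h-g)\mu}A_2\Gamma(g)'=4\pi^2e^{-iu\mu}P,\qquad P=f(\mu)A_2f(\mu).
\]
Up to a negligible error, the covariance of these two coordinates of $k^{1/2}U_1^*$ is therefore
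\[
\kappa_B(\lambda-\mu)\tr(A_1P)+\kappa_B(\lambda+\mu)\tr(\bar A_1P).
\]
This is (\ref{gcov}) with $f^{1/2}(\mu)$ substituted for $f^{1/2}(\lambda)$ in $H_1$, and for $f^{1/2}(-\lambda)$ in $\bar H_1$. Since $f^{1/2}$ is Lipschitz and periodic, (\ref{kernel}) shows that each substitution costs $O(1/B)$. QED

\medskip
The next lemma is a version of the classical theory of Gaussian maxima with a trend; see Leadbetter, Lindgren and Rootz\'en (1983), Chapter 6.

\begin{lemma}\label{gauss}
Under Assumptions 1--3, let $\chi_l=\tr(AW_T(\lambda_l^*))/(\sqrt\kappa\,\sigma(\lambda_l^*))$. If the deterministic functions $g_T$ converge uniformly to a continuous $g$, then
\[
\PP\Big(\max_{0\le l\le B}|\chi_l+g_T(\lambda_l^*)/w|\le z_B+x/w\Big)\to\exp\Big\{-\frac{e^{-x}}\pi\int_0^\pi\cosh g\Big\}.
\]
For every interval $I\subset[0,\pi]$ of positive length, $w(\max_{\lambda_l^*\in I}\chi_l-z_B)=O_P(1)$.
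\end{lemma}

\pf By (\ref{gcov}), all variances are at most $2+o(1)$. The indices within $B^{1/4}$ of $0$ or $B$ therefore give an exceedance with probability at most $B^{-1/4+o(1)}$, and may be dropped. For the others, (\ref{kernel}) and (\ref{gcov}) show that the variances are $1+O(B^{-1/4})$. Standardizing them moves the thresholds by $o(1/w)$.

By (\ref{kernel}) and (\ref{gcov}), the correlations satisfy $|r_{ll'}|\le C/|l-l'|$. They are also bounded by some $r_0<1$. Indeed, for fixed $j\ge1$, $\kappa_B(\pi j/B)$ tends to $\int K^2(v)\cos(\pi jv)\,dv$, whose modulus is less than $\kappa$.We apply the two-sided normal comparison lemma (Leadbetter, Lindgren and Rootz\'en (1983), Theorem 11.1.2). If all endpoints of a rectangle have modulus at least $v$, its probability differs from that under independence by at most
\[
C\sum_{l<l'}|r_{ll'}|\exp\{-v^2/(1+|r_{ll'}|)\}.
\]
Here $v^2\sim2\log B$. The $O(B)$ pairs with $|r_{ll'}|>1/3$ contribute at most $B^{1-2/(1+r_0)+o(1)}$, and the other pairs at most $B^{-1/2+o(1)}$. So we may treat the $\chi_l$ as independent.

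A standard normal variable exceeds $z_B+y/w$ with probability $(1+o(1))e^{-y}/(2B)$, uniformly for bounded $y$. Take $y=x\pm g_T(\lambda_l^*)$ and sum over $l$ to obtain the first claim. The same argument with one-sided thresholds on $I$ gives the limit $\exp\{-e^{-x}|I|/(2\pi)\}$, and hence the second. QED

\medskip
In the last two lemmas, Assumptions 3 and 4 hold with a common $\rho$, and $a=a_T$.

\begin{lemma}\label{lags}
There is $\rho_1<1$ such that, for $0\le u\le2m$ and $I\subset\{1,\ldots,T\}$,
\[
\E\Big|\sum_{t\in I}\{Z_tZ_{t+u}'-\Gamma(u)\}\Big|\le Ca^2(\rho_1^u+T^{-c})(\#I/T)^{1/2}.
\]
\end{lemma}

\pf Let $\check Z_t$ be the projection of $Z_t$ on the ball of radius $a$, and put $y_t=\check Z_t\check Z_{t+u}'$. For $x\ge a$, the Cauchy--Schwarz inequality and (\ref{ac}) give
\[
\E\big\{|Z_0||Z_u|;\ x/2<\max(|Z_0|,|Z_u|)\le x\big\}\le C(\rho^{u/2}+a^{-\eta/2})x^2\bar F(x/2).
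\]
Sum over $x=2^ja$, $j\ge1$, using Potter's bounds and $\alpha>2$. This yields
\[
\E|Z_0Z_u'-y_0|\le C(\rho^{u/2}+a^{-\eta/2})a^2/T .
\]

It remains to bound the variance of each entry of $\sum_{t\in I}y_t$. For $0\le h\le3m$, (\ref{ac}) gives
\[
\E|y_0||y_h|\le\big(\E|\check Z_0|^2|\check Z_{h+u}|^2\big)^{1/2}\big(\E|\check Z_0|^4\big)^{1/2}\le C(\rho^{(h+u)/2}+a^{-\eta/2})a^4/T,
\]
and $|\E y_0|\le C$. For $h>3m$, the versions of $y_0$ and $y_h$ built from $\tilde Z$ are independent. As the projection is 1-Lipschitz, the covariance at such lags is $O(a^3\rho^m)$. The variance is thus at most
\[
Ca^4(\#I/T)\big(\rho^{u/2}+ma^{-\eta/2}+mTa^{-4}\big).
\]
Since $\alpha<4$, the last two terms in the bracket are $O(T^{-c})$. QED

\medskip
For a fixed number of lags, limits of the following kind go back to Davis and Mikosch (1998). We give a proof under our assumptions, using the telescoping method of Bartkiewicz et al.\ (2011). The form of the exponent, and the joint treatment of the normalizer, follow Mikosch and Wintenberger (2014) and Matsui, Mikosch and Wintenberger (2023).

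\begin{lemma}\label{fidi}
For fixed $\vartheta_0,\ldots,\vartheta_k$ and $\tau$, the expression (\ref{exponent}) converges absolutely, and
\[
\E\exp\Big\{i\sum_{u=0}^k\tr(\vartheta_u'S_{T,u})+i\tau a^{-4}V_T^2\Big\}\to\exp{\cal E}(\vartheta,\tau).
\]
\end{lemma}

\pf Put $\xi_t=a^{-2}\sum_{u=0}^kZ_t'\vartheta_uZ_{t+u}$ and $\zeta_t=\xi_t+\tau a^{-4}|Z_t|^4$. The exponent on the left is $i\sum_{t=1}^T(\zeta_t-\E\xi_t)+o_P(1)$.

{\it Reduction to one block.} Take $N\sim T/r$ blocks of length $r=m^2$, separated by gaps of length $2m$. This leaves out $O(T/m)$ indices. Their quadratic terms contribute $o_P(1)$, by Lemma \ref{lags}. So do their quartic terms, because $T\bar F(a)$ and $Ta^{-4}\E(|Z_0|\wedge a)^4$ are bounded.

Let $\tilde\zeta_t$ be $\zeta_t$ computed from $\tilde Z$. H\"older's inequality gives $\E|\zeta_t-\tilde\zeta_t|^{1/2}\le C\rho^{m/2}$, and the block sums of $\tilde\zeta_t$ are iid. The characteristic function is therefore
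\begin{equation}\label{power}
\big\{e^{-ir\E\xi_0}\,\E e^{i(\zeta_1+\cdots+\zeta_r)}\big\}^N+o(1).
\end{equation}
Set $D_j=e^{i(\zeta_1+\cdots+\zeta_j)}(e^{i\zeta_0}-1)-i\xi_0$. By stationarity,
\[
\E e^{i(\zeta_1+\cdots+\zeta_r)}=1+ir\E\xi_0+\sum_{j=0}^{r-1}\E D_j .
\]
We have $N(r\E\xi_0)^2\le CrTa^{-4}\to0$. Taking logarithms in (\ref{power}), it suffices to prove that $(T/r)\sum_{j<r}\E D_j\to{\cal E}(\vartheta,\tau)$.

{\it Reduction to a fixed window.} Note that
\[
|D_j-D_{j-1}|=|e^{i\zeta_0}-1|\,|e^{i\zeta_j}-1|,\qquad|e^{i\zeta_t}-1|\le Ca^{-2}\sum_{u=0}^k(|Z_{t+u}|\wedge a)^2 .
\]
By (\ref{ac}),
\begin{equation}\label{incr}
T\,\E|D_j-D_{j-1}|\le C(\rho^j+a^{-\eta}).
\end{equation}
For fixed $h$, the average $(T/r)\sum_{j<r}\E D_j$ thus differs from $T\E D_h$ by at most $C\rho^h+o(1)$.

{\it The limit.} Write $D_h=\phi_h(Z_0/a,\ldots,Z_{h+k}/a)$. The function $\phi_h$ is continuous and satisfies
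\[
|\phi_h(z)|\le C_h|z_0|\,\bar z\,\min(1,\bar z^2),\qquad\bar z=\max_t|z_t| .
\]
Fix $0<b<\min(1,4-\alpha)$. When $|z_0|\le\varepsilon$, the bound is at most $C_h\varepsilon^b\sum_t|z_t|^{2-b}\min(1,|z_t|^2)$. By Karamata's theorem, the event $|Z_0|\le\varepsilon a$ therefore contributes $O(\varepsilon^b)$ to $T\E|D_h|$.

On the complementary event, Assumption 4(a) applies. The required uniform integrability follows from $|\phi_h(z)|\le C_h\bar z^2$ and $\limsup_TTa^{-2}\E\{|Z_0|^2;|Z_0|>xa\}\le Cx^{2-\alpha}$. Letting $\varepsilon\to0$, we obtain
\[
T\E D_h\to\int_0^\infty\E\phi_h(y\Theta)\,\alpha y^{-\alpha-1}dy .
\]
The same argument applies to $|\phi_h|$ and to $|\phi_j-\phi_{j-1}|$. So (\ref{incr}) shows that $\phi_h(y\Theta)$ converges in $L^1(\PP\otimes\alpha y^{-\alpha-1}dy)$ as $h\to\infty$.

Finally, restrict the expectation in (\ref{ac}) to $|Z_0|>x$ and let $x\to\infty$. This gives $\E(|\Theta_t|\wedge1)^2\le C\rho^t$, so $\sum_t|\Theta_t|<\infty$ almost surely. The limit of $\phi_h(y\Theta)$ is therefore the integrand of (\ref{exponent}). QED

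\section{References}

\rf Anderson, T. W. and Walker, A. M. (1964) On the asymptotic distribution of the autocorrelations of a sample from a linear stochastic process. Annals of Mathematical Statistics, 35, 1296--1303.

\rf Bartkiewicz, K., Jakubowski, A., Mikosch, T. and Wintenberger, O. (2011) Stable limits for sums of dependent infinite variance random variables. Probability Theory and Related Fields, 150, 337--372.

\rf Basrak, B., Davis, R. A. and Mikosch, T. (2002) Regular variation of GARCH processes. Stochastic Processes and their Applications, 99, 95--115.

\rf Basrak, B. and Segers, J. (2009) Regularly varying multivariate time series. Stochastic Processes and their Applications, 119, 1055--1080.

\rf Berbee, H. C. P. (1979) Random Walks with Stationary Increments and Renewal Theory. Amsterdam: Mathematisch Centrum.

\rf Chernozhukov, V., Chetverikov, D. and Kato, K. (2013) Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. Annals of Statistics, 41, 2786--2819.

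\rf Davis, R. A. and Mikosch, T. (1998) The sample autocorrelations of heavy-tailed processes with applications to ARCH. Annals of Statistics, 26, 2049--2080.

\rf Davis, R. A. and Resnick, S. (1986) Limit theory for the sample covariance and correlation functions of moving averages. Annals of Statistics, 14, 533--558.

\rf Kreiss, J.-P., Leucht, A. and Paparoditis, E. (2024) Gaussian approximation for lag-window estimators and the construction of confidence bands for the spectral density. arXiv:2407.12316.

\rf Leadbetter, M. R., Lindgren, G. and Rootz\'en, H. (1983) Extremes and Related Properties of Random Sequences and Processes. New York: Springer.

\rf Lin, Z. and Liu, W. (2009) On maxima of periodograms of stationary processes. Annals of Statistics, 37, 2676--2695.

\rf Liu, W. and Wu, W. B. (2010) Asymptotics of spectral density estimates. Econometric Theory, 26, 1218--1245.

\rf Matsui, M., Mikosch, T. and Wintenberger, O. (2023) Self-normalized partial sums of heavy-tailed time series. Preprint.

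\rf McElroy, T. and Politis, D. N. (2002) Robust inference for the mean in the presence of serial correlation and heavy-tailed distributions. Econometric Theory, 18, 1019--1039.

\rf Mikosch, T. and St\u{a}ric\u{a}, C. (2000) Limit theory for the sample autocorrelations and extremes of a GARCH(1,1) process. Annals of Statistics, 28, 1427--1451.

\rf Mikosch, T. and Wintenberger, O. (2014) The cluster index of regularly varying sequences with applications to limit theory for functions of multivariate Markov chains. Probability Theory and Related Fields, 159, 157--196.

\rf Pinelis, I. (1994) Optimum bounds for the distributions of martingales in Banach spaces. Annals of Probability, 22, 1679--1706.

\rf Romano, J. P. and Wolf, M. (1999) Subsampling inference for the mean in the heavy-tailed case. Metrika, 50, 55--69.

\rf von Bahr, B. and Esseen, C.-G. (1965) Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. Annals of Mathematical Statistics, 36, 299--303.

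\rf Woodroofe, M. and Van Ness, J. W. (1967) The maximum deviation of sample spectral densities. Annals of Mathematical Statistics, 38, 1558--1569.

\rf Wu, W. B. (2005) Nonlinear system theory: another look at dependence. Proceedings of the National Academy of Sciences, 102, 14150--14154.

\rf Wu, W. B. and Zaffaroni, P. (2015) Uniform convergence of multivariate spectral density estimates. arXiv:1505.03659.

\rf Zhang, D. and Wu, W. B. (2021) Convergence of covariance and spectral density estimates for high-dimensional locally stationary processes. Annals of Statistics, 49, 233--254.

\end{document}
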